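\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm T}
\newcommand{\cL}{\mathcal L}

\title{The local structure of linearizable matrices\\ and the strength of linearization-based bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strongest linearization-based bound of Hu and Sotirov uses all linearizable matrices of a binary quadratic problem. We study these matrices, and the strength of the bound, for problems with constraints from an arbitrary finite language in which variables can be fixed. If the language has a weak near-unanimity polymorphism, which covers every tractable language unless P\,=\,NP, then each quadratic equation valid on the feasible set is a sum of valid equations on at most four blocks of variables. For all other languages no fixed number of blocks suffices. We deduce a dichotomy. For every language of bounded width the bound lies between the first and the fifth level RLT bounds. For every other language it can beat a linear number of levels, even with semidefinite constraints. Finally, we prove that the bound equals the first level RLT bound for the quadratic shortest path problem on acyclic digraphs, and that it can be strictly stronger for a quadratic assignment problem with forbidden assignments.
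\end{abstract}

\section{Introduction}

In a binary quadratic problem (BQP) one minimizes $x^\T Qx$ over the binary solutions of a linear system. The matrix $Q$ is called linearizable if some linear function agrees with $x^\T Qx$ at all feasible points. Linearizable matrices have mostly been studied one problem at a time. Kabadi and Punnen \cite{KP} treat the quadratic assignment problem (QAP), and Waddell and Adams \cite{WA} describe its linearizable instances through the reformulation linearization technique (RLT). \'Custi\'c and Punnen \cite{CP} treat spanning trees. Hu and Sotirov \cite{HS} and \c{C}ela et al.\ \cite{CKLWW} treat the quadratic shortest path problem (QSPP) on directed acyclic graphs (DAGs).

Hu and Sotirov \cite{HS} turn any set of linearizable matrices into a lower bound for the BQP. The set of all such matrices gives the strongest bound $v_{LBB^*}$. Their work leaves two questions. For which BQPs can this set be described completely? And how much does one gain from the description? They show that $v_{LBB^*}$ is at least the first level RLT bound when the upper bounds on the variables are redundant, and leave open whether the inequality can then be strict.

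Related questions have been studied for constraint satisfaction problems. Mastrolilli \cite{Mas} and Bulatov and Rafiey \cite{BR} consider the complexity of testing whether a polynomial of fixed degree vanishes on all solutions. A recent preprint \cite{Dich} proves a dichotomy for that problem, with an algorithm for all Taylor languages. A comparison with RLT needs more than an algorithm, since the vanishing must have a certificate of low degree. For infeasible instances, the languages with such certificates are those of bounded width \cite{AO,TZ1,TZ2}. For feasible instances, low-degree certificates are known for matchings in complete graphs \cite{Braun}. In the polynomial calculus they are also known for particular families of languages, including the semilattice and dual discriminator languages \cite{BMV,BM}.

In this paper we answer both questions for all finite constraint languages in which variables can be fixed. The main tool is a structure theorem. On a finite set with a weak near-unanimity operation, every linear dependence among functions on its quotients is a sum of dependences between two quotients. For a Taylor language it gives an explicit spanning set of linearizable matrices, with entries $0,\pm1$ and each supported on at most four blocks of variables. We then prove that
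\[
v_{RLT_1}\le v_{LBB^*}\le v_{RLT_5}
\]
for every language of bounded width. The level five does not depend on the language or on the size of its domain. More generally, level $2d+1$ implies all valid equations of degree $d$. For every other language, a linear number of levels does not suffice. Our classification also records the complexity of the linearization problem. In view of \cite{BR,Dich} we do not claim that part as new, although our proofs do not use those papers.

Section \ref{sec:bqp} defines the bounds and the problems. Section \ref{sec:lin} proves the structure theorem and describes the linearizable matrices. Section \ref{sec:rlt} compares $v_{LBB^*}$ with the RLT hierarchy and ends with the classification, Theorem \ref{thm:class}. Section \ref{sec:flows} settles the comparison with the first level for paths and for restricted assignments. Section \ref{sec:concl} lists open questions.

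\section{Binary quadratic problems}\label{sec:bqp}

\subsection{The LBB$^*$ and RLT bounds}

Let $K=\{x\in\{0,1\}^m \mid Bx=b\}$ be nonempty, with $b\ne0$, and let $\bar K=\{x\ge0\mid Bx=b\}$. In all our problems $\bar K\subseteq[0,1]^m$. A polynomial that vanishes on $K$ is called an \emph{identity}. Thus $\hat Q$ is linearizable with linearization vector $c$ if $x^\T\hat Qx-c^\T x$ is an identity. The strongest linearization-based bound is
\[
v_{LBB^*}=\max_{\hat Q,c,y}\{b^\T y\mid B^\T y\le c,\ \hat Q\le Q,\ x^\T\hat Qx-c^\T x\text{ is an identity}\},
\]
where inequalities are entrywise. We allow every linearization vector of $\hat Q$, so that the bound does not depend on a choice of these vectors.

\begin{lemma}\label{lem:dual}
Let $\mathcal A$ be the affine hull of $\{xx^\T\mid x\in K\}$. Then
\[
v_{LBB^*}=\min\{\langle Q,X\rangle\mid X\in\mathcal A,\ X\ge0\}.
\]
\end{lemma}
\begin{proof}
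The dual linear program minimizes $\langle Q,X\rangle$ over $x\ge0$ and $X\ge0$ such that $Bx=b$ and $\langle\hat Q,X\rangle=c^\T x$ for all admissible pairs $(\hat Q,c)$. The last condition says that $(x,X)$ is a linear combination of the points $(z,zz^\T)$ with $z\in K$. Since $b\neq0$, the equation $Bx=b$ says that the coefficients sum to one. Finally, $x$ is the diagonal of $X$.
\end{proof}

In particular, if $x^\T Qx$ is constant on $K$, then $v_{LBB^*}$ equals that constant.

A \emph{level $t$ solution} of the RLT hierarchy \cite{SA} is a linear functional $\cL$ on the polynomials of degree at most $t+1$ such that:
\begin{itemize}
\item $\cL(1)=1$;
\item $\cL$ vanishes on all multiples, of degree at most $t+1$, of the rows of $Bx-b$ and of the polynomials $x_j^2-x_j$;
\item $\cL$ is nonnegative on all products of at most $t+1$ factors $x_j$ or $1-x_j$.
\end{itemize}
The minimum of $\cL(x^\T Qx)$ over these solutions is $v_{RLT_t}$. If we also require $\cL(p^2)\ge0$ whenever $2\deg p\le t+1$, we obtain a Lasserre-type bound $v_{SDP_t}\ge v_{RLT_t}$. By \cite{HS} we have $v_{RLT_1}\le v_{LBB^*}$. For the other direction we use the following criterion.

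\begin{lemma}\label{lem:crit}
If every level $t$ solution vanishes on all identities of degree at most two, then $v_{LBB^*}\le v_{RLT_t}$ for every $Q$.
\end{lemma}
\begin{proof}
The matrix $X=(\cL(x_ix_j))$ is nonnegative and satisfies every affine equation that holds on $\mathcal A$. Apply Lemma \ref{lem:dual}.
\end{proof}

\subsection{Constraint languages}

A \emph{language} $\Gamma$ is a finite set of relations on a finite set $D$ with $|D|\ge2$. We always assume that $\Gamma$ contains the unary relations $\{a\}$ for $a\in D$, so that variables can be fixed. An \emph{instance} has variables with values in $D$, and constraints. Each constraint requires a tuple of variables, its scope, to belong to a relation of $\Gamma$.

We use the standard binary formulation. It has one \emph{block} $u$ for each variable, with $A_u=D$. It also has one block $i$ for each constraint, where $A_i$ is the set of assignments to the scope that satisfy the constraint. The binary variables are $x_{ia}$ for all blocks $i$ and $a\in A_i$. The system $Bx=b$ is
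\begin{equation}\label{eq:model}
\sum_{a\in A_i}x_{ia}=1,\qquad\qquad \sum_{\alpha\in A_i:\ \alpha(u)=a}x_{i\alpha}=x_{ua}.
\end{equation}
The first equation is imposed for every block. The second is imposed for every constraint $i$, variable $u$ in its scope, and $a\in D$. The points of $K$ correspond to the solutions of the instance, and we record them as a set $R\subseteq\prod_iA_i$. Minimizing an arbitrary $x^\T Qx$ over $K$ is a \emph{BQP over $\Gamma$}.

An operation $w$ of arity $k\ge2$ is a \emph{weak near-unanimity} (WNU) operation if, for all $a,a'$,
\[
w(a,\dots,a)=a,\qquad w(a',a,\dots,a)=w(a,a',a,\dots,a)=\dots=w(a,\dots,a,a').
\]
A \emph{polymorphism} of $\Gamma$ is an operation on $D$ under which each relation of $\Gamma$ is closed, when it is applied coordinatewise. A polymorphism acts on every $A_i$ and preserves $R$. The language is \emph{Taylor} if it has a WNU polymorphism. It has \emph{bounded width} if it has WNU polymorphisms of all arities $k\geq3$. The latter is equivalent to solvability by local consistency methods, see \cite{BK,TZ1}.

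For example, Horn clauses, clauses with two literals, and precedence constraints between starting times have bounded width. Parity constraints on three variables are Taylor but do not have bounded width. Coloring with three colors is not Taylor.

Nonempty sets $D_u\subseteq D$, one for each variable, are \emph{arc consistent} if, for every constraint and every $u$ in its scope, each value in $D_u$ extends to a satisfying assignment of the scope with values in these sets. Let $\eta$ map a subset of $D$ onto a set $G$. We say that $\Gamma$ \emph{simulates} $\rho\subseteq G^r$ through $\eta$ if $\eta^{-1}(\rho)$ is the projection, to a tuple of variables, of the solution set of some instance. That instance is called a gadget. We use four known results, see also the survey \cite{BKW}.

\begin{itemize}
\item[(F1)] If $\Gamma$ is Taylor, then feasibility is decidable in polynomial time \cite{Bul,Zhuk}.
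\item[(F2)] If $\Gamma$ has bounded width, then singleton arc consistency decides feasibility \cite{Koz}. That is, an instance has a solution if there are nonempty sets $D_u$ with the following property. For every variable $v$ and $a\in D_v$ there are arc consistent sets $D'_u\subseteq D_u$ with $D'_v=\{a\}$.
\item[(F3)] If $\Gamma$ does not have bounded width, then it simulates all equations $\pm y_1\pm y_2\pm y_3=0$ through one map $\eta$ onto a nontrivial finite abelian group \cite{BK,Val}.
\item[(F4)] If $\Gamma$ is not Taylor, then it simulates all nonempty Boolean relations through one map $\eta$ onto $\{0,1\}$ \cite{BJK,MM}.
\end{itemize}

\section{The linearization problem for Taylor languages}\label{sec:lin}

In this section we show that the identities of a BQP over a Taylor language are sums of local identities.

Let $w$ be an operation on a finite set $R$. An equivalence relation on $R$ is a \emph{congruence} if the class of $w(r^1,\dots,r^k)$ depends only on the classes of $r^1,\dots,r^k$. The equivalence relation generated by a family of congruences is again a congruence.

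\begin{theorem}\label{thm:basis}
Let $R$ be a finite nonempty set with a WNU operation $w$, and let $\theta_1,\dots,\theta_N$ be congruences. Let $F_i$ be the space of real functions on $R$ that are constant on the classes of $\theta_i$.
\begin{enumerate}
\item[(a)] There is a linearly independent set of functions that contains a basis of every $F_i$.
\item[(b)] If $g_i\in F_i$ and $\sum_ig_i=0$, then there are $g_{ij}=-g_{ji}\in F_i\cap F_j$ with $g_i=\sum_jg_{ij}$ for all $i$.
\end{enumerate}
\end{theorem}

The characters of an abelian group are a familiar example of a set as in (a). The use of three indices to remove the higher order terms in Step 4 below is modeled on the treatment of critical relations in commutator theory, see \cite{KS}.

\begin{proof}
For nonempty $S\subseteq[N]$, let $\theta_S$ be the congruence generated by the $\theta_i$ with $i\in S$. Then $F_S=\bigcap_{i\in S}F_i$ is the space of functions that are constant on its classes. Choose a complement $F_S^\circ$ of $\sum_{j\notin S}F_{S\cup\{j\}}$ in $F_S$. Downward induction on $S$ gives $F_S=\sum_{T\supseteq S}F_T^\circ$.

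We prove by induction on $N$ that the sum of all $F^\circ_S$ is direct, for every choice of congruences and complements. This implies (a). For $N\le2$ the claim holds for arbitrary subspaces, so let $N\ge3$.

\medskip\noindent\emph{Step 1: consequences of the induction hypothesis.}
Fix $i$. Apply the hypothesis to the $N-1$ congruences $\theta_{\{i,j\}}$ with $j\ne i$. It shows that the sum of the $F_S^\circ$ with $S\supsetneq\{i\}$ is direct. By the choice of $F^\circ_{\{i\}}$, we get $F_i=\bigoplus_{S\ni i}F^\circ_S$. As $i$ was arbitrary, $F_S=\bigoplus_{T\supseteq S}F_T^\circ$ for every nonempty $S$.

It follows that, for nonempty $S$ with $i\notin S$, the space $F_S^\circ\oplus F^\circ_{S\cup\{i\}}$ is a complement of $\sum_{j\notin S\cup\{i\}}F_{S\cup\{j\}}$ in $F_S$. Apply the hypothesis to the congruences $\theta_j$ with $j\ne i$ and to these complements. We obtain that
\begin{equation}\label{eq:almost}
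\text{the sum of all }F_S^\circ\text{ with }S\ne\{i\}\text{ is direct.}
\end{equation}

Choose a basis of each $F_S^\circ$. List all chosen functions as $h_\beta$, $\beta\in\mathcal B$, and let $S_\beta$ be the set $S$ for which $h_\beta$ was chosen. Put
\[
U=\R^{\mathcal B},\qquad \phi(r)=(h_\beta(r))_{\beta\in\mathcal B},\qquad W=\operatorname{span}\{\phi(r)\mid r\in R\}.
\]
The $h_\beta$ are independent if and only if $W=U$, and this is what we prove.

Let $\pi_i:U\to U$ keep the coordinates $\beta$ with $i\in S_\beta$ and set the others to zero. A vector is determined by its images under $\pi_1,\dots,\pi_N$. Let $U_i=\bigcap_{j\ne i}\ker\pi_j$. It consists of the vectors supported on $\{\beta\mid S_\beta=\{i\}\}$. By \eqref{eq:almost}, for every $i$,
\begin{equation}\label{eq:cover}
U=W+U_i,\qquad\text{and}\qquad \pi_iW=\pi_iU.
\end{equation}
The second equality follows by applying $\pi_i$ to $U=W+U_j$ for some $j\neq i$.

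\medskip\noindent\emph{Step 2: a product on $U$.}
Let $k$ be the arity of $w$. The value $h_\beta(w(r^1,\dots,r^k))$ depends only on the $\theta_{S_\beta}$-classes of $r^1,\dots,r^k$. Hence it is a linear combination of products $h_{\gamma_1}(r^1)\cdots h_{\gamma_k}(r^k)$ in which every $S_{\gamma_s}$ contains $S_\beta$. For $u^1,\dots,u^k\in U$, define coordinate $\beta$ of $[u^1,\dots,u^k]$ as the same combination of the products $u^1_{\gamma_1}\cdots u^k_{\gamma_k}$. This product is multilinear, and
\begin{align}
[\phi(r^1),\dots,\phi(r^k)]&=\phi(w(r^1,\dots,r^k)),\label{eq:hom}\\
\pi_i[u^1,\dots,u^k]&=\pi_i[\pi_iu^1,\dots,\pi_iu^k].\label{eq:proj}
\end{align}
By \eqref{eq:hom}, a product of vectors of $W$ lies in $W$. By \eqref{eq:proj}, if $\pi_i$ vanishes on one factor, then it vanishes on the product.

\medskip\noindent\emph{Step 3: operators on $U/W$.}
Let $\psi:U\to U/W$ be the quotient map. For $r\in R$ put $M_ru=[u,\phi(r),\dots,\phi(r)]$. The map $M_r$ preserves $W$, so it induces a linear map $f_r$ on $U/W$. We need three properties.

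First, the vector $M_ru$ does not change if $u$ is moved to another position of the product. For $u\in W$ this follows from \eqref{eq:hom} and the WNU equations. For general $u$, compare the images under each $\pi_i$. By \eqref{eq:cover} and \eqref{eq:proj}, we may then replace $u$ by a vector of $W$.

Second, $kf_r-\mathrm{id}$ is injective. Indeed, the map $r'\mapsto w(r',r,\dots,r)$ on the finite set $R$ has two equal powers. Thus $M_r^p=M_r^q$ on $W$ for some $p<q$. The same comparison of images extends this equality to $U$. So every eigenvalue of $f_r$ is zero or a root of unity, and $1/k$ is not an eigenvalue.

Third, $f_r$ depends only on the $\theta_{[N]}$-class of $r$. To see this, fix $i$. Every element of $U/W$ is $\psi(l)$ for some $l\in U_i$. Then $M_rl\in U_i$, and by \eqref{eq:proj} this vector depends on $r$ only through $\pi_i\phi(r)$. Hence $f_r$ is constant on the classes of each $\theta_i$, and so on those of $\theta_{[N]}$.

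\medskip\noindent\emph{Step 4: a formula for powers.}
We claim that
\begin{equation}\label{eq:power}
\psi([u,\dots,u])=kf_r\psi(u)\qquad\text{whenever }\pi_1u=\pi_1\phi(r).
\end{equation}
By \eqref{eq:cover}, there are $l_i\in U_i$ with $\psi(l_i)=\psi(u)$ for $i=1,2,3$. Put $\omega=u-l_2$. Then $\omega\in W$ and $\pi_1\omega=\pi_1\phi(r)$. Expand $[\omega+l_2,\dots,\omega+l_2]$. The term without $l_2$ lies in $W$.

There are $k$ terms with exactly one factor $l_2$. In such a term we may replace $l_2$ by $l_1$ without changing its class modulo $W$, since $l_2-l_1\in W$. The new term lies in $U_1$. By \eqref{eq:proj} it is unchanged when every $\omega$ is replaced by $\phi(r)$. So it equals $M_rl_1$, and its image under $\psi$ is $f_r\psi(u)$.

Now take a term with at least two factors $l_2$. Replace one of them by $l_2-l_1$, and all the others by $l_2-l_3$. This does not change the image of the term under $\pi_2$. For $j\ne2$, the image under $\pi_j$ is zero before and after the replacement, because $\pi_j$ vanishes on $l_2$ and on at least one of $l_2-l_1$ and $l_2-l_3$. So the term is unchanged. All its factors now lie in $W$, and hence so does the term. This proves \eqref{eq:power}.

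\medskip\noindent\emph{Step 5: $W=U$.}
By \eqref{eq:cover} it suffices to show $\psi(l)=0$ for every $l\in U_1$. Put $u_r=\pi_1\phi(r)$. Since $l=\pi_1l\in\pi_1W$, we can write $l=\sum_{r\in R}\mu_ru_r$.

Let $j\ne1$. The coordinates $\beta$ of $l$ with $\{1,j\}\subseteq S_\beta$ are zero, and the corresponding $h_\beta$ span $F_{\{1,j\}}$. Thus $\sum_r\mu_rg(r)=0$ for all $g\in F_{\{1,j\}}$. Let $C$ be a class of $\theta_{[N]}$. Multiplication by the indicator function of $C$ preserves $F_{\{1,j\}}$, so
\begin{equation}\label{eq:orth}
\sum_{r\in C}\mu_rg(r)=0\qquad\text{for all }j\ne1\text{ and }g\in F_{\{1,j\}}.
\end{equation}

Consider $\delta_r=[u_r,\dots,u_r]-u_r$. From \eqref{eq:hom}, \eqref{eq:proj} and $w(r,\dots,r)=r$ we get $\pi_1\delta_r=0$. For $j\ne1$, the vector $\pi_j\delta_r$ depends only on $\pi_ju_r=\pi_j\pi_1\phi(r)$. So each of its coordinates, as a function of $r$, belongs to $F_{\{1,j\}}$. Now \eqref{eq:orth} gives $\sum_{r\in C}\mu_r\delta_r=0$.

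Apply $\psi$ and use \eqref{eq:power}. If $f$ is the common value of $f_r$ on $C$, we obtain
\[
(kf-\mathrm{id})\,\psi\Big(\sum_{r\in C}\mu_ru_r\Big)=0.
\]
By Step 3, $\psi(\sum_{r\in C}\mu_ru_r)=0$. Summing over the classes $C$ gives $\psi(l)=0$. This completes the induction and proves (a).

\medskip
For (b), write $g_i=\sum_{\beta:\,i\in S_\beta}c_{i\beta}h_\beta$. Independence gives $\sum_{i\in S_\beta}c_{i\beta}=0$ for every $\beta$. Therefore the functions
\[
g_{ij}=\sum_{\beta:\ i,j\in S_\beta}\frac{c_{i\beta}-c_{j\beta}}{|S_\beta|}\,h_\beta
\]
have the required properties.
\end{proof}

We return to a set $R\subseteq\prod_iA_i$ and its binary encoding $K$. For a set $I$ of blocks, let $A_I=\prod_{i\in I}A_i$, and let $R_I\subseteq A_I$ be the projection of $R$. For $\alpha\in A_I$ put $x_\alpha=\prod_{i\in I}x_{i\alpha_i}$, where the empty product is $1$. The monomial $x_\alpha$ is an identity if $\alpha\notin R_I$.

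For two sets of blocks $I\neq J$, form the bipartite graph with sides $R_I$ and $R_J$ and with an edge $\{r_I,r_J\}$ for each $r\in R$. Every connected component $C$ of this graph gives an identity
\begin{equation}\label{eq:comp}
p_{I,J,C}=\sum_{\alpha\in C\cap R_I}x_\alpha-\sum_{\alpha\in C\cap R_J}x_\alpha.
\end{equation}
To \emph{reduce} a polynomial means to replace $x_{ia}^2$ by $x_{ia}$, and $x_{ia}x_{ia'}$ by $0$ for $a\ne a'$, for as long as possible.

\begin{theorem}\label{thm:local}
Suppose that each $A_i$ has a WNU operation of arity $k$, and that $R$ is closed under their coordinatewise action. Then every reduced identity of degree at most $d$ is a linear combination of monomials $x_\alpha$ with $\alpha\in A_I\setminus R_I$ and of polynomials $p_{I,J,C}$, where $|I|,|J|\le d$. In particular, every identity of degree at most $d$ is a sum of such identities on at most $2d$ blocks each.
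\end{theorem}
\begin{proof}
After subtracting monomials of the first kind, a reduced identity has the form
\[
p=\sum_{|I|\le d}\ \sum_{\alpha\in R_I}c_\alpha x_\alpha.
\]
The relation $r_I=r'_I$ is a congruence on $R$. Its space $F_I$ consists of the functions of $r_I$. The functions $g_I(r)=c_{r_I}$ lie in $F_I$ and sum to zero. By Theorem \ref{thm:basis}, $g_I=\sum_Jg_{IJ}$ with $g_{IJ}=-g_{JI}\in F_I\cap F_J$.

For $g\in F_I$, write $P_I(g)=\sum_{\alpha\in R_I}g(\alpha)x_\alpha$. Then $p$ is the sum of $P_I(g_{IJ})-P_J(g_{IJ})$ over all unordered pairs $\{I,J\}$. A function in $F_I\cap F_J$ is constant on each component of the bipartite graph of $I$ and $J$. So each summand is a combination of the polynomials \eqref{eq:comp}. For the last statement, note that a reduction step subtracts an identity of degree at most $d$ on at most $d$ blocks.
\end{proof}

\begin{corollary}\label{cor:span}
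For a BQP over a Taylor language, the linearizable matrices are spanned by
\begin{enumerate}
\item[(i)] the diagonal matrices and the skew-symmetric matrices;
\item[(ii)] the matrices with a single nonzero entry $(j,j')$, where $x_jx_{j'}=0$ on $K$;
\item[(iii)] the upper triangular coefficient matrices of the quadratic parts of the $p_{I,J,C}$ with $|I|,|J|\le2$.
\end{enumerate}
For a fixed Taylor language, one can compute this spanning set, solve the linearization problem, and compute $v_{LBB^*}$ in polynomial time.
\end{corollary}
\begin{proof}
The listed matrices are linearizable, because constants are linear functions on $K$. They span by Theorem \ref{thm:local} with $d=2$. They are determined by the sets $R_I$ with $|I|\le4$, which are found by $O(m^4)$ feasibility tests, see (F1). The same sets give all quadratic identities, and hence equations for $\mathcal A$. The linearization problem is then a linear system, and $v_{LBB^*}$ is the linear program of Lemma \ref{lem:dual}.
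\end{proof}

\begin{example}
The number $2d$ in Theorem \ref{thm:local} cannot be lowered. Let $R$ consist of the vectors of even weight in $\{0,1\}^{2d}$. It is closed under the ternary sum modulo two. The first $d$ coordinates have even weight exactly when the last $d$ do, which is an identity \eqref{eq:comp} of degree $d$. It fails at vectors of odd weight. Every identity on fewer than $2d$ blocks holds at those vectors, since any $2d-1$ coordinates are unconstrained.
\end{example}

\section{The LBB$^*$ and the RLT hierarchy}\label{sec:rlt}

Section \ref{sec:bw} shows that five RLT levels dominate $v_{LBB^*}$ for languages of bounded width. Section \ref{sec:ubw} gives the lower bound for all other languages, and Section \ref{sec:class} completes the classification.

\subsection{Languages of bounded width}\label{sec:bw}

\begin{lemma}\label{lem:extend}
Consider a BQP over a language of bounded width. Let $\alpha\in A_I\setminus R_I$, and let $\cL$ be a solution of level at least $|I|+1$. Then $\cL(x_\alpha)=0$.
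\end{lemma}
\begin{proof}
Suppose that $\cL(x_\alpha)>0$. Then $\cL'(p)=\cL(x_\alpha p)/\cL(x_\alpha)$ defines a level one solution. Put $D_u=\{a\mid\cL'(x_{ua})>0\}$. We have $\cL'(x_{i\alpha_i})=1$ for $i\in I$. So, by \eqref{eq:model}, $D_u=\{a\}$ whenever some $\alpha_i$ gives the value $a$ to the variable $u$. Add to the instance the unary constraints that fix these variables.

Let $v$ be a variable and $a\in D_v$. The vector $x'$ with $x'_j=\cL'(x_{va}x_j)/\cL'(x_{va})$ lies in $\bar K$ and has $x'_{va}=1$. By \eqref{eq:model}, the sets $D'_u=\{a'\mid x'_{ua'}>0\}$ are arc consistent. Since $\cL'(x_{va}x_j)\le\cL'(x_j)$, we have $D'_u\subseteq D_u$, so these sets also respect the added constraints. By (F2) the enlarged instance has a solution. This contradicts $\alpha\notin R_I$.
\end{proof}

\begin{theorem}\label{thm:five}
Consider a BQP over a language of bounded width, and let $d\ge1$. Every level $2d+1$ solution vanishes on all identities of degree at most $d$. In particular, for every $Q$,
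\[
v_{RLT_1}\le v_{LBB^*}\le v_{RLT_5}.
\]
\end{theorem}
\begin{proof}
Let $\cL$ be such a solution. For a monomial $q$ of degree at most $d-2$, the equations \eqref{eq:model} give $\sum_{a'\ne a}\cL(qx_{ia}x_{ia'})=0$. All terms are nonnegative, so they vanish. Thus reducing a polynomial of degree at most $d$ does not change its value under $\cL$.

It remains to consider the identities in Theorem \ref{thm:local}. The monomials are covered by Lemma \ref{lem:extend}. Let $|I|,|J|\le d$ and $\alpha\in R_I$. Multiply $x_\alpha$ by the sums $\sum_ax_{ia}$ for $i\in J\setminus I$, and apply Lemma \ref{lem:extend} to $I\cup J$. This gives
\[
\cL(x_\alpha)=\sum_{\gamma\in R_{I\cup J}:\ \gamma_I=\alpha}\cL(x_\gamma),
\]
and the same holds with $I$ and $J$ exchanged. For $\gamma\in R_{I\cup J}$, the vertices $\gamma_I$ and $\gamma_J$ lie in the same component. Hence $\cL(p_{I,J,C})=0$. The last statement follows from Lemma \ref{lem:crit}.
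\end{proof}

\begin{remark}
Since the level is independent of the language, the theorem also covers classes of problems with growing domains. An example is scheduling with precedence constraints and time windows over an arbitrary finite horizon, formulated as in \eqref{eq:model}. There the minimum of $k$ starting times is a WNU polymorphism for every $k$.
\end{remark}

\subsection{Languages of unbounded width}\label{sec:ubw}

The next construction adapts the lower bound of Grigoriev \cite{Gri} for Tseitin equations to feasible instances. Its transfer to other languages by gadgets follows the approach of \cite{AO,TZ2}.

There are $\varepsilon>0$ and arbitrarily large $2$-connected graphs $H=(V,E)$, with $n=|V|$, that have two properties. One vertex $v_0$ has degree two and all others have degree three. Every set of $s\le n/2$ vertices is left by at least $\varepsilon s$ edges. Such graphs arise by subdividing one edge of a random cubic graph, see \cite{HLW}. Orient $H$ so that one edge $e$ enters $v_0$ and one edge $e'$ leaves it.

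Let $G$ be a finite abelian group and $0\ne g\in G$. For $y\in G^E$, let $\partial y(v)$ be the outflow minus the inflow at $v$. Put
\[
Z=\{y\mid\partial y=0\},\qquad Y_v=\{y\mid \partial y=(\mathbf 1_{v_0}-\mathbf 1_v)g\}.
\]
Since $H$ is connected, each $Y_v$ is a coset of $Z$.

Call $T\subseteq E$ \emph{small} if $|T|<\varepsilon n/2$. Then $H-T$ has a component with more than $n/2$ vertices, since otherwise $2|T|\ge\varepsilon n$. We call it the large component. If it contains $v$ and $v'$, then $Y_{v'}$ is a translate of $Y_v$ by a flow on a path that avoids $T$. So, for a function $h$ of the coordinates in $T$, the number
\begin{equation}\label{eq:Lambda}
\Lambda(h)=\text{the average of }h\text{ over }Y_v,\qquad v\text{ in the large component of }H-T,
\end{equation}
does not depend on $v$. Enlarging $T$ to another small set only shrinks the large component. Define $\Lambda$ by \eqref{eq:Lambda} on the characters of $G^E$ with small support, and extend it linearly. Then \eqref{eq:Lambda} holds for every small $T$ and every function of the coordinates in $T$.

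If $T$ contains all edges at a vertex $u$, then $u$ is not in the large component. In \eqref{eq:Lambda} we then have $\partial y(u)=0$ if $u\ne v_0$, and $\partial y(u)=g$ if $u=v_0$.

\begin{theorem}\label{thm:gap}
Suppose that $\Gamma$ does not have bounded width. There are $\kappa>0$ and BQPs over $\Gamma$, with arbitrarily many binary variables $m$ and a $0/1$ cost matrix, such that the optimal value and $v_{LBB^*}$ equal $1$, while $v_{RLT_t}=v_{SDP_t}=0$ for $1\le t\le\kappa m$.
\end{theorem}
\begin{proof}
Take $G$ and $\eta$ from (F3). Introduce a variable for each edge of $H$. For each $u\ne v_0$ add a gadget, with its own auxiliary variables, that simulates $\partial y(u)=0$. The instance is feasible and $m=\Theta(n)$. The equations imply $\partial y(v_0)=0$, that is, $y_e=y_{e'}$. Hence
\[
x^\T Qx=\sum_{a,a':\ \eta(a)=\eta(a')}x_{ea}x_{e'a'}
\]
equals $1$ on $K$, and $v_{LBB^*}=1$.

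Fix a preimage under $\eta$ of each element of $G$. For each gadget and each triple of these preimages, fix values of the auxiliary variables, satisfying the gadget whenever the equation holds. Every binary variable now becomes a $0/1$ function of at most three coordinates of $y$. Let $9(t+1)<\varepsilon n$. For a polynomial $p$ of degree at most $t+1$, let $\cL(p)$ be the value of $\Lambda$ on the resulting function.

By \eqref{eq:Lambda}, $\cL$ is normalized, respects $x_j^2=x_j$, and is nonnegative on products of factors $x_j$ and $1-x_j$. Each row of $Bx-b$ belongs to the gadget of some $u\ne v_0$ and vanishes when $\partial y(u)=0$. To evaluate its product with a monomial of degree at most $t$, take a small $T$ that also contains the edges at $u$. This shows that $\cL$ vanishes on the product. So $\cL$ is a level $t$ solution. Taking $T=\{e,e'\}$ gives $\cL(x^\T Qx)=0$.

Finally, let $2\deg p\le t+1$. As a function of $y$, write $p=\sum_\chi c_\chi\chi$, with characters whose supports have size at most $3(t+1)/2$. Group these characters by their restrictions to $Z$. For $\chi,\chi'$ in different groups, $\Lambda(\chi\bar\chi')=0$. Fix a member $\chi_0$ of each group. If $\chi,\chi'$ belong to that group, then the union of the three supports is small, and $\chi\bar\chi_0$ and $\chi'\bar\chi_0$ are constant on each $Y_v$. Using one vertex $v$ for the union, we get $\Lambda(\chi\bar\chi')=\Lambda(\chi\bar\chi_0)\overline{\Lambda(\chi'\bar\chi_0)}$. Therefore
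\[
\cL(p^2)=\sum_{\text{groups}}\Big|\sum_{\chi\text{ in the group}}c_\chi\Lambda(\chi\bar\chi_0)\Big|^2\ge0.
\]
Thus $v_{SDP_t}\le0$. Since $Q\ge0$, we also have $v_{RLT_t}\ge0$.
\end{proof}

\begin{remark}
The vector $(\cL(x_j))_j$ in this proof lies in the convex hull of $K$, so no valid linear inequality cuts it off. Indeed, by $2$-connectivity, $Z$ projects onto all solutions of the equation at any $u\ne v_0$. So the edges at $u$ have the same distribution under $\Lambda$ as for a uniformly random $y\in Z$.
\end{remark}

\subsection{The classification}\label{sec:class}

\begin{proposition}\label{prop:hard}
Suppose that $\Gamma$ is not Taylor. For every $q$, some BQP over $\Gamma$ has an identity of degree one that is not a sum of identities on at most $q$ blocks each. The linearization problem over $\Gamma$ is coNP-complete, even if a feasible point is given.
\end{proposition}
\begin{proof}
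Use the graph $H$ above with $G=\mathbb Z_2$. By (F4) we can simulate the Boolean constraints
\[
\partial y(u)\equiv z_u+\mathbf 1_{v_0}(u)\pmod 2\quad(u\in V),\qquad z_uz_{u'}=0\quad(u\ne u').
\]
Their solutions are the pairs $(y,\mathbf 1_v)$ with $v\in V$ and $y\in Y_v$. Each $z_u$ is a sum of binary variables of one block, so $\sum_uz_u-1$ is an identity of degree one.

Fix preimages and auxiliary values as in Theorem \ref{thm:gap}, set $z=0$, and apply $\Lambda$. Any $q$ blocks depend on at most $3q$ edges and at most $2q$ variables $z_u$. For large $n$, we can choose $v$ in \eqref{eq:Lambda} so that $z_v$ is not among these variables. On these blocks our functional is then an average over the true solutions $(y,\mathbf 1_v)$. So it vanishes on every identity on at most $q$ blocks. Its value on $\sum_uz_u-1$ is $-1$, which proves the first claim.

The linearization problem is in coNP, because an inconsistent system of linear equations in $m$ unknowns has an inconsistent subsystem of at most $m+1$ equations. For hardness, take a 3-CNF formula, add a new Boolean variable $z$ to each clause, and simulate the clauses. Setting $z=1$ gives a feasible point. Add an unconstrained variable $u$, fix $a\in D$, and take the cost
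\[
x_{ua}\sum_{a':\ \eta(a')=0}x_{za'}.
\]
If the formula is unsatisfiable, the cost is zero on $K$ and hence linearizable. Otherwise, combine a solution with $z=0$ and a solution with $z=1$ with the value $a$ and with another value of $u$. The four points form a parallelogram, and the cost is nonzero at exactly one of them. So it is not linearizable.
\end{proof}

We collect the results of Sections \ref{sec:lin} and \ref{sec:rlt}.

\begin{theorem}\label{thm:class}
For a finite language $\Gamma$ that contains all singleton relations, exactly one of the following holds.
\begin{enumerate}
\item[(a)] $\Gamma$ has bounded width. Every quadratic identity is a sum of identities on at most four blocks, $v_{LBB^*}$ is computable in polynomial time, and $v_{RLT_1}\le v_{LBB^*}\le v_{RLT_5}$.
\item[(b)] $\Gamma$ is Taylor and does not have bounded width. Every quadratic identity is a sum of identities on at most four blocks, and $v_{LBB^*}$ is computable in polynomial time. On some instances $v_{LBB^*}>v_{SDP_t}$ with $t=\Omega(m)$.
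\item[(c)] $\Gamma$ is not Taylor. The quadratic identities are not spanned by identities on any fixed number of blocks, and the linearization problem is coNP-complete. On some instances $v_{LBB^*}>v_{SDP_t}$ with $t=\Omega(m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Combine Theorem \ref{thm:local}, Corollary \ref{cor:span}, Theorems \ref{thm:five} and \ref{thm:gap}, and Proposition \ref{prop:hard}.
\end{proof}

\section{The LBB$^*$ for paths and assignments}\label{sec:flows}

Flow and assignment constraints are tractable because of their global structure, so Theorem \ref{thm:class} does not decide their case. Hu and Sotirov \cite{HS} found $v_{LBB^*}=v_{RLT_1}$ on all DAGs that they tested. We first prove that this always holds. Completing a partial path by a fixed path to the target, as we do below, is a device from \cite{HS,CKLWW}.

\begin{proposition}\label{prop:dag}
Consider the QSPP on a DAG in which every vertex lies on an $s$-$t$ path, and let $Bx=b$ be the flow conservation equations. Then $v_{LBB^*}=v_{RLT_1}$ for every $Q$.
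\end{proposition}
\begin{proof}
For each vertex $v$ fix a $v$-$t$ path with characteristic vector $N_v$, where $N_t=0$. Number the arcs so that the numbers increase along every path. For an arc $j=(u,v)$ put $\delta_j=e_j+N_v-N_u$, where $e_j$ is the unit vector. Let
\[
h_j(x)=N_s+\sum_{i\le j}x_i\delta_i.
\]
If $x$ is an $s$-$t$ path, then so is $h_j(x)$. It follows $x$ on the arcs numbered at most $j$ and then takes the fixed path to $t$. Flow conservation gives $h_m(x)=x$ whenever $Bx=b$.

Let $p$ be a quadratic identity. The function $\ell_j(x)=p(h_{j-1}(x)+\delta_j)-p(h_{j-1}(x))$ is affine and vanishes on all $s$-$t$ paths through arc $j$. For some constant $c_j$,
\[
p(h_j(x))-p(h_{j-1}(x))=x_j\ell_j(x)+c_j(x_j^2-x_j).
\]
Moreover, $p(h_0(x))=p(N_s)=0$. The polynomial $p-p\circ h_m$ vanishes on the affine space $Bx=b$, so it is a combination of the rows of $Bx-b$ with affine coefficients. Hence every level one solution satisfies $\cL(p)=\sum_j\cL(x_j\ell_j)$.

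If $\cL(x_j)=0$, then $\cL(x_jx_i)=0$ for all $i$, and $\cL(x_j\ell_j)=0$. Otherwise the vector $x'$ with $x'_i=\cL(x_jx_i)/\cL(x_j)$ is a unit flow with $x'_j=1$. It is a convex combination of paths through arc $j$, so $\cL(x_j\ell_j)=\cL(x_j)\ell_j(x')=0$. Thus $\cL(p)=0$, and Lemma \ref{lem:crit} applies.
\end{proof}

Theorem \ref{thm:gap} already shows that $v_{RLT_1}\le v_{LBB^*}$ can be strict when the upper bounds are redundant. The next example shows that this happens even when $B$ is totally unimodular.

\begin{example}\label{ex:qap}
Index six facilities and six locations by pairs $(i,a)$ with $i\in\mathbb Z_3$ and $a\in\{+1,-1\}$. Facility $(i,a)$ may use either location $(i,a')$, with variable $x^i_{aa'}$, or location $(i+1,a)$, with variable $y^i_a$. The assignment equations are
\[
x^i_{a+}+x^i_{a-}+y^i_a=1,\qquad x^i_{+a}+x^i_{-a}+y^{i-1}_a=1.
\]
They imply that $h=y^i_++y^i_-$ does not depend on $i$. There are $8$, $8$ and $1$ feasible points with $h=0,1,2$, respectively. Put
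\[
r_i=y^i_+-y^i_-,\qquad \sigma_i=\sum_{a,a'}aa'x^i_{aa'}.
\]
If $h\in\{0,2\}$, then all $r_i$ are zero. If $h=1$, then $\sigma_i=r_{i-1}r_i$. So $r_1\sigma_0-r_2\sigma_1$ is an identity. Taking it as the objective gives $v_{LBB^*}=0$.

Let $c$ be the vector with $x^0_{aa'}=aa'$ and all other entries zero. Let $c'$ be the vector with $y^1_a=a$ and $x^1_{a+}=x^2_{+a}=-a$ for $a=\pm1$, and all other entries zero. Then $Bc=Bc'=0$, and the two supports are disjoint. A variable from the support of $c$ and a variable from the support of $c'$ are both one at some feasible point. To find it, take $h=1$ if the second variable is $y^1_a$, and $h=0$ otherwise.

Let $(\bar x,\bar X)$ be the average of $(z,zz^\T)$ over the $17$ feasible points $z$, and put
\[
X=\bar X-\tfrac1{17}\big(cc'^{\T}+c'c^\T\big).
\]
Then $X$ is symmetric and nonnegative, has diagonal $\bar x$, and satisfies $BX=b\bar x^\T$. The remaining first level inequalities follow, because the assignment equations express one minus any variable as a sum of variables. We have $\sigma_0(c)=4$, $r_1(c')=2$ and $r_1(c)=r_2(c)=r_2(c')=0$. Hence
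\[
v_{RLT_1}\le-\tfrac{8}{17}<0=v_{LBB^*}.
\]
\end{example}

\section{Conclusions}\label{sec:concl}

Theorem \ref{thm:local} and Corollary \ref{cor:span} describe the linearizable matrices of every BQP over a Taylor language by identities on four blocks. By Proposition \ref{prop:hard}, no other language has a local description of its identities. Theorem \ref{thm:class} places the strongest linearization-based bound in the RLT hierarchy. For a given language, either five levels dominate it or a linear number of levels is needed. For Taylor languages of unbounded width, it is a polynomial-time linear programming bound that can beat semidefinite relaxations of exponential size.

Two questions remain. We do not know the smallest level that can replace five in Theorem \ref{thm:five}. We also do not know whether a fixed RLT level dominates $v_{LBB^*}$ for all totally unimodular systems. Proposition \ref{prop:dag} shows that the first level does so for paths in DAGs, and Example \ref{ex:qap} shows that it does not in general.

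\end{document}
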